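\documentclass[onecolumn,amssymb,amsmath,nobibnotes,aps,prl]{revtex4-1}
\begin{document}
\title{Number and Size of Groups Formed through Indirect Reciprocity with Rare Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Exclusive groups are studied in a donation game with private binary opinions, where every round is seen by all, players help those they regard as good, and self-images are good.
It is proved that exactly ten of the 256 deterministic third-order assessment rules always lead to a stable partition and can sustain a nontrivial one.
When assessment errors are rare and the number $N$ of players is large, nine of them end in one group, two groups, or complete isolation.
The tenth, judging, yields a number of groups proportional to $N$, with a stretched exponential size tail and a largest group of order $\log^2N$.
The giant group reported for this rule therefore does not persist at large $N$.
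\end{abstract}
\maketitle

People help strangers partly because others are watching.
This mechanism, indirect reciprocity, rests on a rule by which observers decide who deserves help~\cite{NS}.
When reputations are public, eight such norms are known to be particularly successful~\cite{OI}.
When each observer keeps private opinions, the same norms behave very differently from one another, because disagreements can spread~\cite{Hilbe}.

Disagreement can also organize a society.
Oishi, Shimada, and Ito showed that the Kandori rule (KN, or stern judging) splits an unstructured population into two groups that cooperate only internally~\cite{OSI}.
They remarked that more groups can appear if observers also use their previous opinion of the donor.
Many groups were indeed seen in simulations of one such rule, called judging~\cite{IST}.
Bae, Shimada, and Baek then studied which divisions survive when rare errors move players between groups~\cite{BSB1,BSB2}.
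For judging, they concluded from simulations and approximate balance equations that a giant group, holding a finite fraction of the population, coexists with small ones~\cite{BSB2}.

Here, we determine how many groups survive rare errors, for every deterministic rule of this kind that forms groups at all.
Only judging sustains many nontrivial groups.
We obtain the tail of their size distribution and the order of the largest one, and find that no giant group exists.
The proofs treat the finite stochastic system and use no mean-field approximation.

We consider $N\ge3$ players, each of whom regards every other player as good or bad.
For brevity we say that $i$ likes or dislikes $j$.
As in Ref.~\cite{BSB1}, players always like themselves.
The opinion matrix is described by its columns: $S_j$ is the set of players who like $j$, so $j\in S_j$.
In a round $(d,r)$, a donor $d$ and a recipient $r\ne d$ are drawn uniformly.
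The donor cooperates if $d\in S_r$ and defects otherwise.
Everyone except $d$ then revises the opinion of $d$ by a common assessment rule.
The rule is a function of the action and of the observer's opinions of $d$ and $r$.
There are $2^8=256$ such third-order rules.

A state is a \emph{partition} if the players are divided into groups and each likes exactly the members of his or her own group.
The partition with one group is called paradise, and that with $N$ groups is called isolation.
A rule is \emph{group forming} if the game almost surely reaches an absorbing partition from every state, and some partition other than paradise and isolation is absorbing.

Rare errors are introduced as in Refs.~\cite{BSB1,BSB2}.
In an absorbing partition, each of the $N(N-1)$ opinions of other players is flipped at rate $1/N$.
After a flip the game is played without errors until it is absorbed again, and this relaxation takes no time.
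We call the resulting Markov chain on partitions the \emph{error chain}, and any of its stationary distributions a \emph{steady state}.

To name the rules, let $T$ be the set of players who agree with the donor about the recipient.
Thus $T=S_r$ after cooperation, and $T$ is the complement of $S_r$ after defection.
Four ways to revise $S_d$ will matter:
\[
\text{meet: } S_d\cap T,\qquad \text{keep: } S_d,\qquad \text{copy: } T,\qquad \text{join: } S_d\cup T .
\]
We write a rule as a pair, with the revision after cooperation first.
KN is (copy, copy) and judging is (copy, meet).
The norms known as staying and L4 are (join, meet) and (join, copy).

\begin{table}[h]
\caption{Number of groups in the steady state for large $N$.
Rows give the revision after cooperation and columns the revision after defection.
A dash marks a rule that is not group forming.
The 240 rules outside the table are not group forming either.}
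\label{tab}
\begin{ruledtabular}
\begin{tabular}{c|cccc}
 & meet & keep & copy & join\\ \hline
meet & $N$ & -- & 2 & --\\
keep & $N$ & -- & 2 & --\\
copy & order $N$ (judging) & -- & 2 (KN) & --\\
join & 1 (staying) & 1 & 1 (L4) & 1
\end{tabular}
\end{ruledtabular}
\end{table}

We prove three results.
Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

(I) \emph{Exactly the ten rules with an entry in TABLE~\ref{tab} are group forming.
In every steady state, the number of groups is as shown there with probability tending to one as $N\to\infty$.}

(II) \emph{Under judging, let $Z_m$ be the number of groups with at least $m$ members.
For large $N$, any initial partition, and any time $t\ge N^4$ of the error chain, with probability at least $1-N^{-1/2}$,}
\begin{equation}
Z_m\le CNe^{-c\sqrt m}\quad\text{for all } m,\qquad
Z_m\ge cNe^{-C\sqrt m}\quad\text{for all } m\le c\log^2N. \label{main}
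\end{equation}
\emph{In particular this holds in the steady state.
When it holds, the number of groups is between $cN$ and $(1-c)N$, the largest group has between $c\log^2N$ and $C\log^2N$ members, and the probability of cooperation in a round is of order $1/N$.}

(III) \emph{Under judging without errors, a partition is reached from any state in at most $N^5$ rounds on average.
Suppose that in every round each observer other than the donor errs independently with probability $0<\epsilon\le N^{-12}$.
Then the stationary opinion matrix is a partition obeying Eq.~(\ref{main}) with probability tending to one.}

Parts of TABLE~\ref{tab} were known.
Under KN the steady state is uniform on the $2^{N-1}$ partitions with at most two groups~\cite{BSB1}, and we take this entry from there.
Paradise under L4 was supported by simulations and by an analysis of the transitions adjacent to it~\cite{BSB1}, and paradise under staying by simulations~\cite{BSB2}.
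Ref.~\cite{BSB2} also showed that the absorbing states of judging and staying are the partitions.
Result (II) concerns the same chain as Ref.~\cite{BSB2} and contradicts its conclusion for large $N$.

The derivation begins with the list of group-forming rules.
An absorbing partition other than paradise and isolation has two players $d,e$ in one group and a player $j$ outside it.
Consider the rounds $(d,e)$ and $(d,j)$ as seen by $e$ and $j$.
They show that, after either action, observers in $S_d\cap T$ continue to like $d$ and observers outside $S_d\cup T$ continue to dislike $d$.
The other two classes of observers can be treated in four ways, which are meet, keep, copy, and join.
This leaves the sixteen rules of the table.
For all of them a partition with at most two groups is absorbing.
If the revision after defection is meet or keep, every partition is absorbing.

Six of the sixteen rules fail.
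For (meet or keep, keep or join), the state with $S_1=\{1\}$ and all other sets equal to the whole population is absorbing and is not a partition.
For (copy, keep or join), start with all sets of size $N-1$.
Every defection then has $T=\{d\}$, so all sets keep this size and never form a partition.

For the other ten it suffices to reach an absorbing partition from every state by some sequence of rounds.
Suppose that defection is followed by copy, and that the state is not paradise.
Choose $d\notin A=S_r$.
Let everyone outside $A$ play with recipient $r$, and then everyone in $A$ with recipient $d$.
The result is the partition into $A$ and its complement.
If defection is followed by meet, play defections until they change nothing.
Then $S_d\cap S_r\neq\emptyset$ implies $d\in S_r$, so liking is symmetric and transitive.
Under (join, keep) and (join, join) the sets only grow, and an absorbing state is reached.
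There $d\in S_r$ implies $S_r\subset S_d$, and liking is again symmetric and transitive.

Six steady states follow from monotonicity.
Under (meet or keep, meet) the sets only shrink, so an error never creates mutual liking, while an error inside a group splits it.
The chain ends in isolation.
Under (join, keep or join) the sets only grow, so an error never separates two friends, while an error across groups merges them.
The chain ends in paradise.
Under (meet or keep, copy), no round turns a proper subset $S_d$ into the whole population.
Some set is proper just after any error, so paradise is never the outcome and there are exactly two groups.

Next consider staying and L4, with $N$ large.
Players with identical opinions keep identical opinions, as in the opinion groups of Ref.~\cite{OSI}.
Hence, after an error by $i$, each old group with $i$ removed stays together.
The size $L$ of the largest group thus falls by at most one per error.
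Suppose $L\ge l_0=\lceil N-N^{1/3}\rceil$.
Let $A$ be the largest group with $i$ removed, $a=|A|$, and $w=N-a\le N^{1/3}+1$.
Let $k$ count the members of $A$ whom $i$ dislikes.
The relaxation ends with $k=0$ if $i$ is grouped with $A$, and with $k=a$ otherwise.

Members of $A$ always help each other.
So at least $k(a-k)$ of the possible rounds lower $k$, and at most $w(a-k)$ raise it.
Therefore $\phi(k)=\sum_{j=0}^{k-1}j!/w^j$ is a supermartingale while $0<k<a$.
The probability of reaching $a$ before $0$ is at most $1/\phi(a)\le e^{-2N}$ from $k=1$.
From $k=a-1$ it is at most $\phi(a-1)/\phi(a)\le(w+w^2)/(a-1)=o(1)$, since no term with $j\le a-3$ exceeds the term $j=a-3$.
When $k=0$, fix $r\in A$.
The $w$ rounds $(d,r)$ with $d\notin A$ make the opinions of $i$ identical to those of $A$, and they come next with probability at least $N^{-2w}$.
So $k$ leaves $0$ at most $N^{2w}$ times on average, and from $k\le1$ it ever reaches $a$ with probability at most $e^{-N}$.

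An error thus lowers $L\ge l_0$ with probability at most $e^{-N}$.
If $l_0\le L<N$, it raises $L$ with probability at least $1/(2N)$, because an outsider errs about a member with probability at least $1/N$.
In a steady state $\pi$ the flows across each level balance, so
\[
\pi(L=l)\le 2Ne^{-N}\pi(L=l+1)\qquad(l_0\le l<N).
\]
This gives $\pi(l_0\le L<N)\to0$ and $\pi(L=l_0)\le\exp(-N^{4/3}/2)$.

Any two groups $A$ and $B$ can merge: $i\in A$ errs about $j\in B$, $i$ helps $j$, and then all others in $A\cup B$ help $i$.
For the two smallest of $q$ groups this takes at most $3N/q$ steps, each of probability at least $N^{-2}$.
So paradise is visited within $N$ errors with probability at least $\exp(-6N\log^2N)$, from any absorbing partition.
The stationary probability that an error leads out of $\{L<l_0\}$ equals the probability that it leads in, which is at most $\pi(L=l_0)$.
Hence $\pi(L<l_0)\le N\exp(6N\log^2N)\,\pi(L=l_0)\to0$.
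This proves (I), apart from the entry for judging, which is contained in (II).

We turn to judging, and first follow a single error.
The reduced description in this paragraph is due to Ref.~\cite{BSB2}.
Let $i$ belong to a group $A\cup\{i\}$ of size $m\ge2$, where $i\notin A$, and let $i$ wrongly like one member of a group $B$ of size $n$.
The rule preserves three properties.
Players other than $i$ keep their opinions of each other, $i$ likes no other player outside $A\cup B$, and $S_i\setminus\{i\}$ is $A$, $B$, or empty.
Denote these three cases by $(x,y)=(1,0)$, $(0,1)$, and $(0,0)$.
Let $h$ and $k$ count the members of $A$ and of $B$ whom $i$ likes.
If each ordered pair plays at rate one, the transitions and their rates are
\begin{equation}
\begin{aligned}
h\to h+1&:\ (m-1-h)(h+x), & h\to h-1&:\ h(m-h-x)+hk,\\
k\to k+1&:\ (n-k)(k+y), & k\to k-1&:\ k(n+1-k-y)+hk,\\
(x,y)\to(1,0)&:\ h, & (1,0)\to(0,0)&:\ m-1-h,\\
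(x,y)\to(0,1)&:\ k, & (0,1)\to(0,0)&:\ n-k.
\end{aligned}\label{rates}
\end{equation}
The terms $hk$ arise when one player liked by $i$ refuses to help another.

Put $H=h+x$ and $K=k+y$, which start at $m$ and $1$.
By Eq.~(\ref{rates}), $H$ rises by one at rate $H(m-H)$ and falls by one at rate $H(m-H)+Hk$.
Likewise $K$ rises at rate $K(n+1-K)$ and falls at rate $K(n+1-K)+Kh$.
Both are supermartingales that stay at $0$ once there.
They end in $\{0,m\}$ and $\{0,n+1\}$, respectively.
Define
\[
\ell(m,n)=m\,P(i\text{ leaves }A),\qquad g(m,n)=(n+1)\,P(i\text{ joins }B).
\]
Then
\begin{equation}
\ell=E\int_0^\infty Hk\,dt,\qquad 1-g=E\int_0^\infty Kh\,dt. \label{ident}
\end{equation}
Also $g>0$, since $i$ joins $B$ if everyone else in the two groups plays with the misjudged player as recipient.

Two formulas of Ref.~\cite{BSB2} follow in the same way.
If $i$ is alone, then $h=0$ and $g(1,n)=1$.
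If the error concerns a friend, then $k=0$ and $H$ starts at $m-1$, so $i$ becomes isolated with probability $1/m$.
What we need in addition are the following estimates, for all $m\ge2$ and $n\ge1$:
\begin{gather}
\frac{1}{6\sqrt n}\le 1-g(m,n)\le\frac{20\,m^{3/2}}{\sqrt n},\label{gest}\\
\ell(m,n)\le3,\qquad g(m,n)+|\ell(m,n)-1|\le C\,\frac{m+n}{m^2}.\label{lest}
\end{gather}

From any state with values $H_0$ and $K_0$, we have $E\int Kh\,dt\le K_0$.
Moreover $Hk\le2Kh$ unless $h=0$ and $x=1$.
In that case $Hk$ is the rate of a jump that takes $H$ to $0$, which happens at most once and only if $K_0\ge1$.
This argument and its mirror image give
\begin{equation}
E\int_0^\infty Hk\,dt\le3K_0,\qquad E\int_0^\infty Kh\,dt\le3H_0. \label{crude}
\end{equation}
In particular $\ell\le3$.

To prove Eq.~(\ref{gest}), call the two transitions of rate $hk$ and the jump $(1,0)\to(0,1)$ clashes.
Before the first clash, $h=m-1$ and $x=1$.
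During this period $k$ rises at rate $k(n-k)$ and falls at rate $k(n-k)+k$, and clashes occur at rate $(2m-1)k$.
Let $q$ be the probability that a clash occurs.
The period before it contributes $q(m-1)/(2m-1)$ to $1-g$ in Eq.~(\ref{ident}), and the remainder at most $3mq$ by Eq.~(\ref{crude}).
Hence $q/3\le1-g\le4mq$.

For $s>0$, let $Q=(1+s)^{-k}$ before the first clash and $Q=0$ afterwards.
Its final mean is $1-q$.
Its drift, that is, its expected rate of change, is
\[
kQ\Big[\frac{(n-k)s^2}{1+s}+s-(2m-1)\Big].
\]
For $s=n^{-1/2}$ the bracket is negative, so $q\ge s/(1+s)\ge1/(2\sqrt n)$.
Now take $s=\sqrt{8m/n}$.
If $s\le1$, the bracket is positive while $k\le n/2$, and the supermartingale $k$ exceeds $n/2$ before a clash with probability at most $2/n$.
So $q\le s+2/n\le5\sqrt{m/n}$, and this bound is trivial if $s>1$.
Equation~(\ref{gest}) follows.

For the second part of Eq.~(\ref{lest}) we may assume $m\ge4$.
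Let $\sigma$ be the first time at which $h\le m/2$, and let $\kappa=E[K_\sigma;\sigma<\infty]$.
If $\sigma=\infty$, the old partition is restored and $K$ ends at $0$.
Therefore
\[
g\le\kappa,\qquad E\int_0^\sigma Kh\,dt=1-\kappa,\qquad E\int_0^\sigma K\,dt\le\frac2m .
\]
The drift of $K^2$ is at most $2nK-K^2h$, so $E\int_0^\sigma K^2h\,dt\le1+4n/m$.
The product $K(m-H)$ starts at $0$.
Before $\sigma$ its drift is
\[
KHk-(m-H)Kh+xk+yh\le4K^2h,
\]
where $xk+yh$ comes from the jumps that change both factors.
Since $m-H_\sigma\ge m/4$, we obtain $\kappa\le64(m+n)/m^2$.

Finally, $Hk-Kh=xk-yh$.
The mean of $\int_0^\sigma xk\,dt$ is at most $2/m$.
So is that of $\int_0^\sigma yh\,dt$, which counts jumps out of $(0,1)$, because this state is entered at rate at most $k$.
The time after $\sigma$ contributes at most $3\kappa$ to $\ell$ by Eq.~(\ref{crude}).
Thus $|\ell-1|\le2/m+2\kappa$, and Eq.~(\ref{lest}) is proved.

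Now we can follow all groups in the error chain.
A group of size $m$ gains a member at rate $u_m$ and loses one at rate $v_m$, where
\begin{equation}
u_m=\frac{m}{m+1}\,\frac1N{\sum}'\,n\,g(n,m),\qquad
v_m=\frac1N\Big[m-1+{\sum}'\,n\,\ell(m,n)\Big]. \label{uv}
\end{equation}
The sums run over the other groups, with $n$ their sizes, so the rates depend on the whole partition.
The second formula is for $m\ge2$; an isolated player joins others at a rate $v_1\le1$.
We always have $u_m\le1$ and $v_m\le3$.

Below, an unprimed sum runs over all groups, with $m$ their sizes.
Let $f$ be nondecreasing with $f(0)=0$, and write $\Delta f(m)=f(m+1)-f(m)$.
The drift of $F=\sum f(m)$ is
\begin{equation}
\sum\big[u_m\Delta f(m)-v_m\Delta f(m-1)\big]+\nu f(1), \label{gen}
\end{equation}
where $0\le\nu\le3N$ is the rate at which erring players become isolated.
If $f$ depends on time, $\sum\partial_tf(m)$ is added.
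By Dynkin's formula, $F$ minus its integrated drift is a martingale.
Each jump of $F$ is one gain minus one loss, so the variance of this martingale grows at rate at most $7E\sum f(m+1)^2$.

Let $\rho_m$ be the fraction of players in groups of sizes $2,\dots,m$.
The central inequality is
\begin{equation}
u_m-v_m\le\frac Cm-\frac{\rho_m}{6\sqrt m}\qquad(m\ge2). \label{bias}
\end{equation}
Indeed, for $n\le m$, Eq.~(\ref{lest}) gives $\ell(m,n)\ge1-C/m$.
We have $g(1,m)=1$, and $g(n,m)\le1-1/(6\sqrt m)$ for $n\ge2$ by Eq.~(\ref{gest}).
At most $N/m$ groups have $n>m$, and each has $n\,g(n,m)\le C$ by Eq.~(\ref{lest}).
The term $(m-1)/N$ in $v_m$ covers the group's own share of $\rho_m$.

To use Eq.~(\ref{bias}) we need many players who are not isolated.
Let $Y$ be their number, and assume from now on that $N$ is large.
Isolated players pair up at rate $(N-Y)(N-Y-1)/(2N)$.
Decreases of $Y$ have size at most two and total rate at most $3Y/2$.
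The drift of $e^{-Y}$ is therefore at most $-Ne^{-Y}/5$ when $Y\le N/50$, and at most $-Ne^{-Y}/5+10Ne^{-N/50}$ in every state.
For $t\ge1$ this gives $Ee^{-Y}\le51e^{-N/50}$, and so
\begin{equation}
P(Y\le N/100)\le51e^{-N/100}. \label{Y}
\end{equation}

The upper bound in Eq.~(\ref{main}) comes from a time-dependent test function, a device familiar from the theory of subgeometric convergence~\cite{DFG}.
Put $\delta=10^{-4}$.
For $0<\lambda\le\delta$ and $s\ge0$, let
\[
f(m)=\frac{m^8}{(m^2+s)^2}\,\exp\Big(\lambda\sqrt m-\frac{s}{N^2}\Big).
\]
Treating $m$ as real, $p=mf'/f=4+4s/(m^2+s)+\lambda\sqrt m/2$ satisfies $|mp'/p|\le1/2$.
So $mf''/f'=p-1+mp'/p$ lies between $5/2$ and $8+\delta\sqrt m/2$.
Consequently, there is an absolute constant $m_1\ge2$ such that
\begin{equation}
1+\frac2m\le\frac{\Delta f(m)}{\Delta f(m-1)}\le1+\frac{\delta}{\sqrt m}\qquad(m\ge m_1). \label{ratio}
\end{equation}
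We enlarge $m_1$ so that the term $C/m$ in Eq.~(\ref{bias}) is at most $\delta/\sqrt m$ for $m\ge m_1$.

Give each player in a group of size $m\ge m_1$ the weight $\omega(m)=\Delta f(m-1)/m^{3/2}$, and all other players weight $0$.
By Eqs.~(\ref{bias}) and (\ref{ratio}), such a group contributes at most $m\omega(m)(2\delta-\rho_m/6)$ to Eq.~(\ref{gen}).
The weight is nondecreasing in $m$ by Eq.~(\ref{ratio}).
Suppose $Y>N/100$, and order the $Y$ players by the size of their group.
Those in the upper half have $\rho_m\ge1/200$ and carry at least half of the total weight.
Since $f(m)/m$ increases, we also have $\Delta f(m-1)\ge f(m)/m$.
The groups with $m\ge m_1$ thus contribute at most
\[
\Big(2\delta-\frac1{2400}\Big)\sum m\,\omega(m)\le-\frac1{5000}\sum_{m\ge m_1}\frac{f(m)}{m^2}.
\]

Fix a final time $t_0$ and set $s=(t_0-t)/15000$.
For $m\le N$ we have $\partial_tf(m)\le f(m)/(5000m^2)$, which the last bound cancels when $m\ge m_1$.
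The smaller groups and the term $\nu f(1)$ contribute at most $5Nf(m_1)$.
So the drift of $F$ is at most $CN/(1+s)^2$ when $Y>N/100$.
In any state it is at most $CN^9e^{\delta\sqrt N}/(1+s)^2$.
Start at a time $t_1\ge1$ with $t_0-t_1\ge N^4/4$.
Then initially $s\ge N^3$ and $F\le1$.
Integrating up to $t_0$, where $s=0$, we get
\begin{equation}
V_\lambda:=\sum m^4e^{\lambda\sqrt m}\le CN+R+\xi\qquad\text{at time }t_0. \label{V}
\end{equation}
Here $R\ge0$ collects the drift at times with $Y\le N/100$, so $ER\le1$ by Eq.~(\ref{Y}), and $\xi$ is the increment of the martingale.

Taking $\lambda=\delta$ and $t_1=1$ shows that $EV_\delta\le CN$ at all times after $N^4/3$.
Next take $\lambda=\delta/3$ and $t_1=N^4/3$.
Now $\sum f(m+1)^2\le CV_\delta/(1+s)^4$, so $\xi$ has variance at most $CN$.
By the inequalities of Markov and Chebyshev, there is a constant $C_0$ such that
\begin{equation}
P(V_{\delta/3}>C_0N)\le C/N\qquad(t\ge2N^4/3). \label{reg}
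\end{equation}
We call a partition regular if $V_{\delta/3}\le C_0N$.
A regular partition obeys the upper bound in Eq.~(\ref{main}).

For the lower bound, note that every group of a regular partition satisfies
\begin{equation}
v_m-u_m\le C/\sqrt m,\qquad u_m\ge c. \label{low}
\end{equation}
Indeed, inserting Eqs.~(\ref{gest}) and (\ref{lest}) in Eq.~(\ref{uv}) and using $\sum m^4\le C_0N$ gives $u_m\ge1-C/\sqrt m$ and $v_m\le1+C/m$.
This leaves only the bound $u_m\ge c$ for finitely many $m$.
It holds because $g>0$ and at least half of the players are in groups of size at most $(2C_0)^{1/3}$.

Fix an integer $M$ with $1\le M\le\log^2N$.
Let $\theta$ increase from $1/2$ to $M$ according to $d\theta/dt=\theta^{-1/2}$, ending at the time of observation.
This takes a time $\tau\le M^{3/2}$, so Eq.~(\ref{reg}) holds throughout.
Use $f(m)=\max(m-\theta,0)^2$.
If $z=m-\theta>0$, then $\Delta f(m)-\Delta f(m-1)\ge1$ and $0\le\Delta f(m-1)\le2z$.
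In a regular partition, Eq.~(\ref{low}) therefore gives
\[
u_m\Delta f(m)-v_m\Delta f(m-1)+\partial_tf(m)\ge c-\frac{Cz}{\sqrt\theta}\ge-\frac{C_1z^2}{\theta}
\]
for an absolute constant $C_1$.
The groups with $z\le0$ and the term $\nu f(1)$ make nonnegative contributions.
Hence $W=e^{2C_1\sqrt\theta}F$ has nonnegative drift whenever the partition is regular.
Initially $W\ge N/4$, since $(m-1/2)^2\ge m/4$.

In any partition the drift of $W$ is at least $-CNe^{2C_1\sqrt M}$.
By Eq.~(\ref{reg}), the mean loss during irregular times is at most $C\tau e^{2C_1\sqrt M}$.
Since $EV_\delta\le CN$, the martingale part of $W$ has variance at most $CN\tau e^{4C_1\sqrt M}$.
Restrict to $M\le c\log^2N$, with $c$ so small that $\tau e^{4C_1\sqrt M}\le N^{1/3}$.
Then, except with probability $CN^{-2/3}$, the final partition is regular and has $W\ge N/8$.
On this event the Cauchy--Schwarz inequality gives
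\[
\frac{N^2}{64}\,e^{-4C_1\sqrt M}\le\Big[\sum_{m>M}(m-M)^2\Big]^2\le Z_M\sum m^4\le C_0NZ_M .
\]
A union bound over $M$ proves Eq.~(\ref{main}).
The rest of (II) follows, because the number of groups is $Z_1\le N-Z_2$ and the probability of cooperation is $\sum m(m-1)/[N(N-1)]$.

We finally prove (III).
Consider judging without errors, with each ordered pair playing at rate one.
Call a set $S$ closed if $S_d=S$ for $d\in S$ and $S_d\cap S=\emptyset$ for $d\notin S$.
A closed set stays closed, and the state is a partition when every $S_d$ is closed.
Otherwise choose a largest set $S$ among the $S_d$ that are not closed, and call $d$ a holder if $S_d=S$.
All holders lie in $S$.
Let $j$ be the number of other members of $S$.

Defections only shrink sets, so new holders arise only by copying, at rate $j(|S|-j)$.
A holder is lost whenever its recipient has a set that meets $S$ and differs from $S$.
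This happens at rate at least $j(|S|-j)$, and at rate at least $|S|$ if $j=0$ and $S$ is not closed.
So $j^2$ has drift at least $|S|$ until $S$ disappears or becomes closed.
This takes mean time at most $|S|$, that is, at most $N^3$ rounds.
The maximal size never increases, and no new set of that size is created.
We therefore have to treat at most $N$ sets for each of $N$ sizes, which gives the bound $N^5$.

Now let observers err with probability $\epsilon$.
Let rounds occur at the times of a Poisson process of rate $1/\epsilon$, which does not affect the stationary distribution.
Each opinion is then hit by errors at rate $1/N$, as in the error chain, and a relaxation lasts at most $\epsilon N^5$ on average.
Run the stationary game for a time $N^4$.
There are $O(N^5)$ relaxations on average, including one from the initial state.
Each is interrupted by another error with probability at most $\epsilon N^6$.
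The probability that some round has two errors, or that a relaxation is unfinished at the end, is $O(\epsilon N^6)$.
So the game can be coupled to the error chain, started from the outcome of the first relaxation, with equal final states except with probability $O(\epsilon N^{11})$.
Thus (III) follows from (II).

These estimates show directly why a giant group cannot last.
By Eqs.~(\ref{lest}) and (\ref{uv}), a largest group of size $m$ loses members at rate $1+O(1/m)$ and gains them at rate at most $1-m/N$.
The balance equations of Ref.~\cite{BSB2} were solved for small groups up to a cutoff, with the remaining players assigned to the giant, so this deficit was not tested.
Groups far smaller than $N$ are limited by a second effect.
A newcomer's old friends slightly reduce the chance of joining a group of size $m$, by a relative amount of order $m^{-1/2}$.
The accumulation of these reductions produces the exponent $\sqrt m$.

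Several questions remain.
Our constants are far from optimal, and the results do not describe small populations or error rates that stay fixed as $N$ grows.
A branching approximation gives $1-g(n,m)\approx(n-1)/\sqrt m$ for $m\gg n^2$.
It suggests that the largest group has about $[\log N/(2\bar z)]^2$ members, where $\bar z$ is the mean number of friends of a player, but we have not proved this.
The size distribution of the first partition reached from random opinions, simulated in Ref.~\cite{IST}, is also open.

In conclusion, under rare errors every group-forming deterministic third-order rule leaves a large population united, divided in two, or broken into a number of groups proportional to its size.
None of these rules sustains three or more groups that each hold a finite fraction of the population.
A lasting system of several large factions requires some ingredient beyond them.

\end{document}
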